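\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\ki}{\mathcal K_\infty}
\newcommand{\ve}{\varepsilon}
\newcommand{\tM}{\theta_{\max}}
\newcommand{\tm}{\theta_{\min}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ios}{\textup{\textsc{ios}}}
\newcommand{\dlios}{\textup{\textsc{dl-ios}}}
\newcommand{\dsios}{\textup{\textsc{ds-ios}}}
\newcommand{\ubibs}{\textup{\textsc{ubibs}}}

\begin{document}

\begin{center}
{\large\bf Settling-Time Gaps and the Razumikhin Method\\
for Delay-Independent Stability of Nonlinear Systems}
\end{center}
\begin{center}
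Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bf Abstract.}
We study nonlinear systems with $d$ constant delays that are input-to-output stable for all values of the delays, with an overshoot, a gain and state bounds that do not depend on the delays. We ask how the time scale of the transients can grow with the largest delay $\theta$, and find that a whole range of growth rates is impossible. If the delay-free part of the system has exponentially fading memory, a time scale $o(\theta^{1+1/d})$ can always be improved to $O(\theta)$, and the latter holds exactly when finite delay-free cascades satisfy a Razumikhin-type criterion. If the fading memory estimate is global, no stability assumption is needed: sufficiently fast settling of the state for one nonresonant vector of delays implies exponential input-to-state stability for all delays. For one delay and an additive input, without fading memory, a time scale $o(\theta\ln\theta)$ can be improved to $O(\theta)$. Smooth, globally Lipschitz examples show that both thresholds are sharp.\par}

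\section{Introduction}

The notions of input-to-output stability (\ios) of Sontag and Wang \cite{SW} differ in what is allowed to influence the transients of the output. Gallolu Kankanamalage, Lin and Wang \cite{KLW} carried these notions over to delay systems and gave trajectory-based Razumikhin criteria for them; see also the survey \cite{CKPW}. In the output-Lagrange property, variables that are not seen in the output may slow down its decay, but they cannot increase its overshoot. In the state-independent property they affect neither. An example in \cite{KLW} applies this distinction to an unknown parameter.

For a delay system, the most natural unknown parameter is the delay itself. Suppose that a system is stable for all constant delays, with a common overshoot and a common gain. Its transients will in general last at least as long as the largest delay, and the Razumikhin method, when it applies, shows that they last for a bounded number of delay intervals. This raises two questions. Which other behaviors are possible? And which systems can be handled by treating delayed variables as uncertainties, as the Razumikhin method does?

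For linear systems, delay-independent stability is described by spectral conditions \cite{HIT,CL,YWPT}. Bliman \cite{Bl} proved that its strong form is equivalent to a Lyapunov inequality for the augmented state $(x(t),x(t-\theta),\dots,x(t-N\theta))$ with $N$ large. For nonlinear systems there are many sufficient conditions, see for instance \cite{Te,TWJ,KLW,IS,LW}. Converse small-gain theorems such as \cite{SZ} do not answer the second question, since they let the feedback range over a ball of operators. Here the system is fixed and only its delays vary.

Our first contribution is a converse to the Razumikhin method for systems whose delay-free part has exponentially fading memory. Given delay-independent bounds on the state, the overshoot and the gain, the transients last for a bounded number of delay intervals if and only if a Razumikhin-type criterion holds for finite delay-free cascades (Theorem~\ref{t-raz}). If the fading memory estimate is global and the output is the state, the bounds need not be assumed, and the exponential version of the property is equivalent to one cascade having gain less than one. It can then be verified by examining a single vector of delays (Theorem~\ref{t-one}).

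Our second and main contribution is that, under the same bounds, a system that is slower than this must be much slower. With $d$ delays and exponentially fading memory, there is a gap between the time scales $\theta$ and $\theta^{1+1/d}$ (Theorem~\ref{t-gap}). For an arbitrary locally Lipschitz system with one delay and an additive input, there is a gap between $\theta$ and $\theta\ln\theta$ (Theorem~\ref{t-log}). Both upper ends are attained (Theorem~\ref{t-sharp}).

Several ideas are borrowed. The cascades are a nonlinear form of the state augmentation in \cite{Bl}, and of the space--time picture of long delays in \cite{AGLM}. The proof of Theorem~\ref{t-log} adapts the crossing-sequence argument for one-tape Turing machines of Hennie, Trakhtenbrot and Hartmanis \cite{He,Tr,Ha}. The test at a single vector of delays is similar in spirit to Knabe's finite-size criterion for spectral gaps \cite{Kn}. That the dynamics of a map $g$ need not persist in the equation $\dot x(t)=-x(t)+g(x(t-\theta))$ is an old observation, see \cite{IS}.

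Section~\ref{s-pre} describes the systems and Section~\ref{s-not} the stability notions. Section~\ref{s-raz} contains the Razumikhin results, and Section~\ref{s-gap} the gap theorems and the examples. The proofs are in Section~\ref{s-pf}, except for two routine ones in the Appendix. Section~\ref{s-con} discusses what remains open.

{\it Notations}. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the (essential) supremum norm of a function on its domain. Let $\N=\{0,1,\dots\}$. For $k\in\Z^d$, let $|k|_1=\sum_j|k_j|$ and $|k|_\infty=\max_j|k_j|$, and let $e_1,\dots,e_d$ be the standard basis. The class $\mathcal N$ consists of the continuous nondecreasing functions $\gamma:\R_{\ge0}\to\R_{\ge0}$ with $\gamma(0)=0$. The classes $\ki$ and $\kl$ have their usual meaning.

\section{Preliminaries}\label{s-pre}

We consider the family of systems
\begin{equation}\label{e-sys}
\dot x(t)=f\bigl(x(t),x(t-\theta_1),\dots,x(t-\theta_d),u(t)\bigr),\qquad y(t)=h(x(t)),
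\end{equation}
indexed by $\theta=(\theta_1,\dots,\theta_d)\in(0,\infty)^d$. Here $x(t)\in\R^n$, $f$ is locally Lipschitz, $h$ is continuous, and both vanish at the origin. Neither depends on $\theta$. Let $\tM$ and $\tm$ be the largest and the smallest delay. The initial state $\xi$ is a continuous function on $[-\tM,0]$, and the input $u$ is measurable and essentially bounded.

\begin{definition}
The family \eqref{e-sys} is \emph{uniformly bounded-input bounded-state} (\ubibs) if for each $R>0$ there is $B(R)\ge R$ such that, for every $\theta$, all solutions with $\|\xi\|,\|u\|\le R$ exist and satisfy $|x(t)|\le B(R)$ for all $t\ge0$.
\end{definition}

Replacing the delayed variables by inputs gives the delay-free \emph{plant}
\begin{equation}\label{e-plant}
\dot x=f(x,v_1,\dots,v_d,u).
\end{equation}

\begin{definition}\label{d-fm}
The plant has \emph{(exponentially) fading memory} if for each $R>0$ there are $K\ge2$ and $\mu>0$ with the following property. If $(x,v,u)$ and $(\bar x,\bar v,\bar u)$ solve \eqref{e-plant} on $[0,t]$, and all of $x,v_j,u,\bar x,\bar v_j,\bar u$ are bounded by $R$, then
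\begin{equation}\label{e-fm}
e^{\mu t}|x(t)-\bar x(t)|\le K\max\Bigl\{|x(0)-\bar x(0)|,\ \operatorname*{ess\,sup}_{0\le s\le t}e^{\mu s}D(s)\Bigr\},
\end{equation}
where $D=\max\{|v_1-\bar v_1|,\dots,|v_d-\bar v_d|,|u-\bar u|\}$. The plant has \emph{globally fading memory} if $K$ and $\mu$ can be chosen independently of $R$.
\end{definition}

This is an exponential form of the property studied in \cite{BC,BCSF}. It puts no restriction on the size of the gain from $v$ to $x$. By variation of constants, it holds for $f=Ax+g(v,u)$ whenever $A$ is Hurwitz. It also holds if $\langle f(x,v,u)-f(\bar x,v,u),x-\bar x\rangle\le-c|x-\bar x|^2$ for some $c>0$. In both cases it is global if $f$ is globally Lipschitz in $(v,u)$. Under globally fading memory, comparison with the zero solution gives
\begin{equation}\label{e-K}
|x(t)|\le K\max\{|x(0)|,\|v_1\|,\dots,\|v_d\|,\|u\|\},
\end{equation}
so \eqref{e-sys} is forward complete by the method of steps.

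We measure the absence of resonances among the delays by
\[
\sep_N(\theta)=\min\{|k\cdot\theta|:\ k\in\Z^d,\ 0<|k|_\infty\le N\}.
\]
A direction $\alpha\in(0,\infty)^d$ is \emph{badly approximable} if there is $c_\alpha>0$ such that
\begin{equation}\label{e-bad}
\sep_N(s\alpha)\ge c_\alpha\,s\,N^{1-d}\qquad\forall\,N\ge1,\ s>0.
\end{equation}
For $d=1$ this is no restriction. For any $d$, an example is $\alpha_j=2^{(j-1)/d}$. Indeed, for $k\ne0$ the number $k\cdot\alpha$ is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$. Its norm has modulus at least $1$, and its other $d-1$ conjugates have modulus at most $2d|k|_\infty$.

\section{Notions of Delay-Independent Output Stability}\label{s-not}

\begin{definition}
Let $\gamma\in\mathcal N$. A family \eqref{e-sys} of forward complete systems is:
\begin{itemize}
\item \emph{delay-Lagrange} \ios\ (\dlios) with gain $\gamma$ if there are $\beta\in\kl$ and a function $\rho:(0,\infty)^d\to[1,\infty)$, bounded on bounded sets, such that
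\begin{equation}\label{e-dl}
|y(t)|\le\beta\Bigl(\|\xi\|,\ \frac{t}{\rho(\theta)}\Bigr)+\gamma(\|u\|)
\end{equation}
for all $\theta,\xi,u$ and $t\ge0$. We call $\rho$ a \emph{time scale} of the family;
\item \emph{delay-scaled} \ios\ (\dsios) with gain $\gamma$ if this holds with $\rho(\theta)=1+\tM$.
\end{itemize}
\end{definition}

The first notion is modeled on the output-Lagrange estimate of \cite{SW,KLW}: the delays may slow down the decay in any way, but they affect nothing else. The second corresponds to the state-independent estimate: once time is counted in units of $1+\tM$, the delays disappear from the bound. The following standard reformulation is proved in the Appendix.

\begin{proposition}\label{p-kl}
Let \eqref{e-sys} be \dlios\ with gain $\gamma$. Suppose that for all $R,\ve>0$ there is $S>0$ such that, for every $\theta$,
\begin{equation}\label{e-att}
\|\xi\|,\|u\|\le R,\quad t\ge S(1+\tM)\quad\Longrightarrow\quad|y(t)|\le\ve+\gamma(\|u\|).
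\end{equation}
Then \eqref{e-sys} is \dsios\ with gain $\gamma+\delta$ for every $\delta\in\ki$.
\end{proposition}

\section{The Razumikhin Method}\label{s-raz}

The \emph{cascade of depth $N$} is the delay-free system
\begin{equation}\label{e-cas}
\dot z_k=f(z_k,z_{k+e_1},\dots,z_{k+e_d},w_k),\qquad k\in\N^d,\ |k|_1<N.
\end{equation}
Its inputs are the continuous functions $z_k$ with $|k|_1=N$ and the measurable functions $w_k$. Its output is read at the root $k=0$. It contains no feedback loop, and for $d=1$ it is a series connection of $N$ copies of the plant. We call a trajectory \emph{bounded by $R$} if all $z_k$ and $w_k$ are, and we put $\|w\|=\max_k\|w_k\|$.

Every solution of \eqref{e-sys} gives a trajectory of \eqref{e-cas} for $t\ge N\tM$, namely
\begin{equation}\label{e-shift}
z_k(t)=x(t-k\cdot\theta),\qquad w_k(t)=u(t-k\cdot\theta).
\end{equation}
The classical Razumikhin method, in the small-gain form of \cite{Te}, works with $N=1$. Taking $N>1$ makes use of the fact that the delays are constant.

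\begin{definition}
The \emph{cascade criterion} holds with gain $\gamma$ if for all $R,\ve>0$ there are $N\ge1$ and $\Lambda>0$ such that every trajectory of \eqref{e-cas} on $[0,\Lambda]$ that is bounded by $R$ satisfies
\[
|h(z_0(\Lambda))|\le\ve+\gamma(\|w\|).
\]
\end{definition}

\begin{theorem}\label{t-raz}
Suppose that the plant has fading memory, and that the family \eqref{e-sys} is \ubibs\ and \dlios\ with gain $\gamma$. The following are equivalent:
\begin{enumerate}
\item[(a)] The family is \dsios\ with gain $\gamma+\delta$ for every $\delta\in\ki$.
\item[(b)] The cascade criterion holds with gain $\gamma$.
\end{enumerate}
\end{theorem}

For globally fading memory and $y=x$ there is an exponential version with no stability hypothesis. Let $\kappa_N$ be the $L_\infty$ gain of the cascade, that is, the least constant such that
\[
\|z_0\|\le\kappa_N\max_{|k|_1=N}\|z_k\|
\]
for all trajectories on intervals $[0,t]$ with $w=0$ and with $z_k(0)=0$ for $|k|_1\le N$. We put $\kappa_0=1$. By \eqref{e-K}, $\kappa_N\le K\kappa_{N-1}$. The \emph{settling time} $T(\theta)\in[0,\infty]$ is the infimum of those $T\ge0$ for which all solutions of \eqref{e-sys} with $u=0$ satisfy $|x(t)|\le\|\xi\|/2$ for $t\ge T$.

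\begin{theorem}\label{t-one}
Suppose that the plant has globally fading memory with constants $K,\mu$, and let $C_0=(4\ln K)/\mu$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\kappa_N<1$ for some $N$.
\item[(b)] There are $M,c>0$ such that, for all $\theta,\xi,u$ and $t\ge0$,
\[
|x(t)|\le Me^{-ct/(1+\tM)}\|\xi\|+M\|u\|.
\]
\item[(c)] There are one vector $\theta$ and one integer $N\ge2$ such that
\[
T(\theta)\le(N-1)\tm\qquad\text{and}\qquad\sep_N(\theta)>C_0N.
\]
\end{enumerate}
If these conditions fail, then $\liminf_{s\to\infty}T(s\alpha)/s^{1+1/d}>0$ for every badly approximable $\alpha$.
\end{theorem}

For $d=1$, condition (c) holds as soon as
\[
T(\theta)\le\theta^2/C_0-2\theta\quad\text{for a single delay }\theta>2C_0;
\]
take $N=\lceil\theta/C_0\rceil-1$. This one inequality then gives input-to-state stability for all delays, smaller and larger, with a common gain.

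\section{DL-IOS and DS-IOS}\label{s-gap}

By definition, \dsios\ implies \dlios. We now determine how slowly the time scale must grow for the converse to hold.

\subsection{Systems with Fading Memory}

\begin{theorem}\label{t-gap}
Suppose that the plant has fading memory, and that the family \eqref{e-sys} is \ubibs\ and \dlios\ with gain $\gamma$ and time scale $\rho$. If
\begin{equation}\label{e-sub}
\liminf_{s\to\infty}\frac{\rho(s\alpha)}{s^{1+1/d}}=0
\end{equation}
for some badly approximable $\alpha$, then the family is \dsios\ with gain $\gamma+\delta$ for every $\delta\in\ki$. In particular, this is so if $\rho(\theta)=o(\tM^{1+1/d})$ as $\tM\to\infty$.
\end{theorem}

\begin{example}\label{ex-1}
Choose distinct unit vectors $p_a\in\R^2$ indexed by $a\in(\Z/2\Z)^d$. For $d=1$ one may use $\pm1\in\R$, which gives a scalar equation. Let $\Delta\in(0,1]$ be a lower bound for their mutual distances, and let $\ve=\Delta^3/2000$. Take a smooth function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$, and $\psi(v)=0$ for $|v|\ge\ve$. Consider, with $y=x$,
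\begin{equation}\label{e-ex1}
\dot x(t)=-x(t)+\sum_ap_a\prod_{j=1}^d\psi\bigl(x(t-\theta_j)-p_{a+e_j}\bigr)+u(t).
\end{equation}
The plant has globally fading memory. Its cascades carry the checkerboard pattern $z_k\equiv p_{k\bmod2}$. A solution of \eqref{e-ex1} can follow this pattern for a long time, but eventually a near resonance among the delays would force it to take two different values at once.
\end{example}

\subsection{Systems with One Delay}

We say that the input is \emph{additive} if $u=(u',u'')$ with $u''(t)\in\R^n$ and $f(x,v,u)=f_0(x,v,u')+u''$. The component $u'$ may be absent. The next result does not assume fading memory.

\begin{theorem}\label{t-log}
Suppose that $d=1$, that the input is additive, and that the family \eqref{e-sys} is \ubibs\ and \dlios\ with gain $\gamma$ and time scale $\rho$. If
\[
\liminf_{\theta\to\infty}\frac{\rho(\theta)}{\theta\ln\theta}=0,
\]
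then the family is \dsios\ with gain $\gamma+\delta$ for every $\delta\in\ki$.
\end{theorem}

\begin{example}\label{ex-2}
Let $x=(x_1,x_2)$ and $v=(v_1,v_2)$ belong to $\mathbb C^2=\R^4$. When these four complex numbers are nonzero, put $a=\arg x_1$, $b=\arg x_2$, and
\[
\varphi_1=\operatorname{Arg}(v_1/x_1^3),\qquad\varphi_2=\operatorname{Arg}(-v_2/x_2),\qquad\Gamma=\cos a-2\cos2b,
\]
where $\operatorname{Arg}$ takes values in $(-\pi,\pi]$. For $\ve\in(0,\frac14]$ define compact sets of pairs $(x,v)$ by
\begin{align*}
V_1&=\bigl\{|x_i|=|v_i|=1,\ |\varphi_i|\le\tfrac1{10}\ (i=1,2),\ |\Gamma|\le\tfrac54\bigr\},\\
V_2&=\bigl\{|x_i|,|v_i|\in[1-\ve,1+\ve],\ |\varphi_i|\le\tfrac15\ (i=1,2),\ |\Gamma|\le\tfrac32\bigr\}.
\end{align*}
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $V_1$, and $\chi=0$ outside $V_2$. Consider, with $y=x$,
\begin{equation}\label{e-ex2}
\begin{aligned}
\dot x_1&=-x_1+\chi\,(1+\mathrm i\varphi_1/3)\,x_1+u_1,\\
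\dot x_2&=-x_2+\chi\,(1+\mathrm i\varphi_2)\,x_2+u_2,
\end{aligned}
\end{equation}
where $\chi,\varphi_1,\varphi_2$ are evaluated at $(x(t),x(t-\theta))$ and the terms with $\chi$ are zero outside $V_2$. While a solution stays away from the origin, the oscillation of the angle $a$ is roughly divided by three in each delay interval. The constraint on $\Gamma$ prevents this oscillation from becoming small.
\end{example}

\subsection{Sharpness}

\begin{theorem}\label{t-sharp}
The family \eqref{e-ex1}, and the family \eqref{e-ex2} with $\ve$ small enough, satisfy
\begin{equation}\label{e-exp}
|x(t)|\le Me^{-t/\rho(\theta)}\|\xi\|+M\|u\|\qquad\forall\,\theta,\xi,u,\ t\ge0,
\end{equation}
where $M$ and $C$ are constants and
\begin{enumerate}
\item $\rho(\theta)=C(1+\tM)^{1+1/d}$ for \eqref{e-ex1};
\item $\rho(\theta)=C(1+\theta)\ln(2+\theta)$ for \eqref{e-ex2}.
\end{enumerate}
Thus both are \ubibs\ and \dlios. Neither is \dsios, with any gain.
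\end{theorem}

Consequently, the thresholds in Theorems~\ref{t-gap} and~\ref{t-log} cannot be raised, for any $d$ in the first case. The second example also shows that fading memory cannot be dropped from Theorem~\ref{t-gap}.

\section{Proofs}\label{s-pf}

\subsection{Proofs of Theorems \ref{t-raz} and \ref{t-gap}}

The main step is a converse to \eqref{e-shift}. If the delays are far from resonance, then every trajectory of the cascade is nearly reproduced by a solution of the delay system.

\begin{lemma}\label{l-emb}
Let the plant have fading memory. Let $N\ge2$, $\Lambda>0$ and $\sep_N(\theta)>\Lambda$, and let $(z_k,w_k)$ be a trajectory of the cascade of depth $N$ on $[0,\Lambda]$. Then there are $t^*$, $\xi$ and $u$ with
\[
(N-1)\tm\le t^*\le N\tm,\qquad\|\xi\|\le\max_{k\ne0}\|z_k\|,\qquad\|u\|\le\|w\|,
\]
such that the following holds. If the trajectory and the corresponding solution $x$ of \eqref{e-sys} on $[-\tM,t^*]$ are bounded by $B$, and $K,\mu$ are the constants of Definition~\ref{d-fm} for this bound, then
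\[
|x(t^*)-z_0(\Lambda)|\le2BK^Ne^{-\mu\Lambda}.
\]
\end{lemma}

\begin{proof}
Call $k\in\N^d$ a node if $|k|_1\le N$. Since $\sep_N(\theta)>\Lambda$, the intervals $[k\cdot\theta,\,k\cdot\theta+\Lambda]$ of different nodes are disjoint, and $\Lambda<\tm$. If $(N-1)\tm$ is an interior point of one of them, let $t^*$ be the right endpoint of that interval. Otherwise let $t^*=(N-1)\tm$. Then $t^*$ is in the stated range. The windows
\[
I_k=[t^*-k\cdot\theta-\Lambda,\ t^*-k\cdot\theta]
\]
are disjoint, and none has $0$ in its interior.

Call a node \emph{inner} if $I_k\subset[0,\infty)$. All other windows lie in $(-\infty,0]$. The root is inner because $t^*\ge\tm>\Lambda$. No node with $|k|_1=N$ is inner, because $t^*\le N\tm$. A \emph{boundary} node is a node that is not inner but has the form $k+e_j$ with $k$ inner. Its window is $I_k-\theta_j$, so it lies in $[-\tM,0]$.

Identify each window with $[0,\Lambda]$ by translation. Put $\xi=z_k$ on the window of each boundary node, and extend $\xi$ continuously to $[-\tM,0]$ without increasing its norm. Put $u=w_k$ on the window of each inner node, and $u=0$ elsewhere.

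For inner and boundary nodes, let $\bar z_k$ be the restriction of $x$ to $I_k$, and let
\[
E_k=\max_{0\le s\le\Lambda}e^{\mu s}|\bar z_k(s)-z_k(s)|.
\]
Then $E_k=0$ at boundary nodes. At an inner node, $\bar z_k$ solves \eqref{e-plant} with the inputs $\bar z_{k+e_j}$ and $w_k$. By \eqref{e-fm},
\[
E_k\le K\max\{2B,E_{k+e_1},\dots,E_{k+e_d}\}.
\]
Downward induction on $|k|_1$ gives $E_k\le2BK^{N-|k|_1}$. The case $k=0$ proves the lemma.
\end{proof}

\begin{lemma}\label{l-crit}
Under the hypotheses of Theorem~\ref{t-gap}, including \eqref{e-sub}, the cascade criterion holds with gain $\gamma$.
\end{lemma}

\begin{proof}
Let $R,\ve>0$, let $B=B(R)$, and let $K,\mu$ correspond to the bound $B$. Choose $\tau>0$ with $\beta(R,\tau)\le\ve/2$. Choose $\eta\in(0,B)$ such that $|h(x)-h(\bar x)|\le\ve/2$ whenever $|x|,|\bar x|\le B$ and $|x-\bar x|\le\eta$. For $\theta=s\alpha$ put
\[
N=\Bigl\lceil\frac{\tau\rho(\theta)}{\tm}\Bigr\rceil+1,\qquad\Lambda=\frac{N\ln K+\ln(2B/\eta)}{\mu}.
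\]
By \eqref{e-sub}, $N^d/s\to0$ along a sequence $s\to\infty$. The ratio $\Lambda/N$ is bounded, while $\sep_N(\theta)/N\ge c_\alpha s/N^d$ by \eqref{e-bad}. We can therefore fix $s$ such that $\sep_N(\theta)>\Lambda$.

Apply Lemma~\ref{l-emb} to a trajectory of depth $N$ on $[0,\Lambda]$ that is bounded by $R$. The resulting solution is bounded by $B$, so $|x(t^*)-z_0(\Lambda)|\le\eta$. Since $t^*\ge\tau\rho(\theta)$, estimate \eqref{e-dl} gives
\[
|h(z_0(\Lambda))|\le\ve/2+|y(t^*)|\le\ve+\gamma(\|w\|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-raz}]
Assume (a). The time scale $1+\tM$ satisfies \eqref{e-sub}. By Lemma~\ref{l-crit}, the cascade criterion holds with gain $\gamma+\delta$ for every $\delta\in\ki$. Given $R$ and $\ve$, use it with $\ve/2$ and with a $\delta$ such that $\delta(R)\le\ve/2$. This gives (b).

Assume (b). Given $R$ and $\ve$, take $N$ and $\Lambda$ from the criterion for $B(R)$ and $\ve$. If $\|\xi\|,\|u\|\le R$ and $t\ge N\tM+\Lambda$, then \eqref{e-shift} is a trajectory of the cascade on $[t-\Lambda,t]$ bounded by $B(R)$. Hence \eqref{e-att} holds with $S=\max\{N,\Lambda\}$, and Proposition~\ref{p-kl} gives (a).
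\end{proof}

Theorem~\ref{t-gap} follows from Lemma~\ref{l-crit} and the implication (b) $\Rightarrow$ (a) just proved.

\subsection{Proof of Theorem \ref{t-one}}

(a) $\Rightarrow$ (b). Let $\kappa=\kappa_N<1$, and let $x$ be a solution of \eqref{e-sys}. Extend $\xi$ to a continuous function on $(-\infty,0]$ with compact support and the same norm. Put $z_k(t)=x(t-k\cdot\theta)$ for $t\in\R$. Let $(\bar z_k)$ be the trajectory of the cascade of depth $N$ that vanishes in the remote past, has $w=0$, and has the inputs $\bar z_k=z_k$ for $|k|_1=N$. Define
\[
E(t)=\max\bigl\{2K^N\|\xi\|\min\{1,e^{-\mu(t-N\tM)}\},\ \|u\|\bigr\}.
\]
We claim that $|z_k(t)-\bar z_k(t)|\le K^{N-|k|_1}E(t)$ for all $t$ and $k$.

This is clear for $|k|_1=N$. Let $|k|_1<N$, and assume the claim for the nodes $k+e_j$. Up to the time $k\cdot\theta\le N\tM$, the function $z_k$ and all the inputs that affect $\bar z_k$ are bounded by $\|\xi\|$. By \eqref{e-K}, $|z_k-\bar z_k|\le2K^N\|\xi\|\le E$ up to that time. Afterwards both functions solve \eqref{e-plant}. Since $e^{\mu t}E(t)$ is nondecreasing, \eqref{e-fm} with initial time $k\cdot\theta$ proves the claim for $k$.

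At the root, the claim and the definition of $\kappa$ give
\begin{equation}\label{e-razin}
|x(t)|\le\kappa\max_{-\tM\le s\le t}|x(s)|+K^NE(t)\qquad\forall\,t\ge0.
\end{equation}
This is a trajectory-based Razumikhin inequality of the kind used in \cite{KLW}. Maximizing over a finite interval, we obtain
\[
|x(t)|\le\frac{2K^{2N}}{1-\kappa}\,(\|\xi\|+\|u\|)\qquad\forall\,t\ge-\tM.
\]
Let $m(t)=\sup_{s\ge t-\tM}|x(s)|$. Choose $t_1>0$ with $2K^{2N}e^{-\mu t_1}\le(1-\kappa)/2$, and put $T_1=(N+1)\tM+t_1$. Applying \eqref{e-razin} to the solution restarted at time $t\ge0$ gives
\[
m(t+T_1)\le\frac{1+\kappa}2\,m(t)+K^N\|u\|.
\]
Iteration proves (b), since $N$ and $t_1$ do not depend on $\theta$.

\medskip
(b) $\Rightarrow$ (c). Let $\alpha$ be badly approximable. By (b), $T(s\alpha)/s$ is bounded for $s\ge1$. Thus, for some fixed $N\ge2$, the first inequality in (c) holds for all $\theta=s\alpha$ with $s\ge1$. The second holds for large $s$ by \eqref{e-bad}.

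\medskip
(c) $\Rightarrow$ (a). Let $L\ge N$ and $R=\max\{\kappa_{L-1},\dots,\kappa_{L-N}\}$. Take a trajectory of the cascade of depth $L$ that starts from zero, with $w=0$ and with inputs bounded by $1$. Extend it by zero to negative times. Each node $k$ is the root of a cascade of depth $L-|k|_1$. Hence $\|z_k\|\le R$ for $1\le|k|_1\le N$, and $\|z_0\|\le KR$.

Fix $t$, put $\Lambda=C_0N$, and apply Lemma~\ref{l-emb} to the nodes $|k|_1\le N$ on $[t-\Lambda,t]$. We obtain a solution with $\|\xi\|\le R$ and $u=0$. Using \eqref{e-K} on $N$ successive intervals of length $\tm$, we see that $B=K^NR$ is an admissible bound. Since $t^*\ge T(\theta)$ and $e^{-\mu\Lambda}=K^{-4N}$,
\[
|z_0(t)|\le|x(t^*)|+2K^{-2N}R\le\tfrac12R+\tfrac18R.
\]
Therefore $\kappa_L\le\frac58\max\{\kappa_{L-1},\dots,\kappa_{L-N}\}$ for all $L\ge N$, and $\kappa_L\to0$.

\medskip
Finally, suppose that (c) fails. For large $s$ put $N=\lfloor(c_\alpha s/(2C_0))^{1/d}\rfloor$. Then $\sep_N(s\alpha)>C_0N$ by \eqref{e-bad}, so $T(s\alpha)>(N-1)s\min_j\alpha_j$. This proves the last assertion. \qed

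\subsection{Proof of Theorem \ref{t-log}}

We assume that the hypothesis \eqref{e-att} of Proposition~\ref{p-kl} fails for some $R,\ve>0$, and show that $\liminf\rho(\theta)/(\theta\ln\theta)>0$. The idea is to cut and paste a long transient so that it becomes a transient for another delay.

For every $i\ge1$ there are a delay $\theta^{(i)}$, a solution with $\|\xi\|,\|u\|\le R$, and a time $t_i\ge i(1+\theta^{(i)})$ such that
\begin{equation}\label{e-late}
|y(t_i)|>\ve+\gamma(\|u\|).
\end{equation}
By \eqref{e-dl}, $t_i/\rho(\theta^{(i)})$ is bounded. Since $\rho$ is bounded on bounded sets, $\theta^{(i)}\to\infty$.

Let $B=B(R)$. On the set $|x|,|v|\le B+1$, $|u|\le R$, let $\ell\ge1$ be a bound for $|f|$ and a Lipschitz constant for $f$ in each of $x$ and $v$. Choose $\eta\in(0,\frac12]$ and $\tau>0$ such that
\[
\gamma(r+6\ell\eta)\le\gamma(r)+\ve/2\quad(0\le r\le R),\qquad\beta(B+1,\tau)\le\ve/2.
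\]
Partition the closed ball of radius $B$ in $\R^n$ into $Q\ge2$ sets of diameter at most $\eta$.

\medskip\noindent{\it Claim.} If $N\ge1$ and $\theta'\ge2Q^{N+1}/\eta$, then $\rho(\theta')\ge N\theta'/\tau$.

\medskip
Taking the largest admissible $N$ in the claim gives $\liminf\rho(\theta)/(\theta\ln\theta)\ge1/(\tau\ln Q)$. So it remains to prove the claim.

Choose $i\ge N$ such that $\theta=\theta^{(i)}\ge Q^{N+1}$. Stack the last $N+1$ delay intervals of the $i$th solution:
\[
X_k(s)=x\bigl(t_i-(N+1-k)\theta+s\bigr),\qquad0\le s\le\theta,\quad0\le k\le N.
\]
With $U_k$ the corresponding pieces of the input,
\begin{equation}\label{e-stack}
\dot X_k=f(X_k,X_{k-1},U_k),\qquad X_k(0)=X_{k-1}(\theta),\qquad1\le k\le N.
\end{equation}
The path $X=(X_0,\dots,X_N)$ moves in a union of $Q^{N+1}$ product cells. Cut it into $m=\lfloor\theta\rfloor$ arcs, each of duration $\theta/m\in[1,2]$. Regard the cells as vertices of a directed graph, and each arc as an edge from the cell where it starts to the cell where it ends.

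The arcs form a walk from the cell of $X(0)$ to the cell of $X(\theta)$. Since $m\ge Q^{N+1}$, the walk visits some vertex twice. By removing loops we get a walk from the initial cell to this vertex, a nonempty cycle through it, and a walk from it to the final cell. Each of the three has at most $Q^{N+1}$ edges, hence duration at most $2Q^{N+1}\le\eta\theta'\le\theta'/2$. By running through the cycle a suitable number of times, we obtain a walk from the initial cell to the final cell of duration $\lambda\theta'$, with $1\le\lambda\le1+\eta$.

Concatenate the arcs of this walk, together with their inputs. In each component the jumps at the junctions, and the distances of the two ends from $X(0)$ and $X(\theta)$, are at most $\eta$. Remove these discrepancies by adding to each component of each arc an affine function of size at most $\eta$ and slope at most $2\eta$. Then speed up time by the factor $\lambda$. The result is a continuous path $\tilde X$ on $[0,\theta']$ with
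\[
\tilde X(0)=X(0),\qquad\tilde X(\theta')=X(\theta).
\]
It satisfies the differential equations in \eqref{e-stack} with an error of at most $\ell\eta+2\lambda\eta+2\ell\eta\le6\ell\eta$. The three terms come from the change of speed, from the slopes, and from the change in the arguments of $f$. We absorb the error in the additive part of the input.

The endpoints of the path have not changed, so $\tilde X_k(0)=\tilde X_{k-1}(\theta')$. Hence the formula $\tilde x((k-1)\theta'+s)=\tilde X_k(s)$ defines a solution of \eqref{e-sys} with delay $\theta'$ on $[-\theta',N\theta']$. It satisfies
\[
\|\tilde\xi\|\le B+1,\qquad\|\tilde u\|\le\|u\|+6\ell\eta,\qquad\tilde x(N\theta')=x(t_i).
\]
By \eqref{e-dl} and \eqref{e-late}, $\beta(B+1,N\theta'/\rho(\theta'))>\ve/2$. Thus $N\theta'/\rho(\theta')<\tau$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{t-sharp}}

Both examples have the form
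\begin{equation}\label{e-g}
\dot x(t)=-x(t)+g\bigl(x(t),x(t-\theta_1),\dots,x(t-\theta_d)\bigr)+u(t),
\end{equation}
where $g$ is smooth and globally Lipschitz, $|g|\le2$, and $g=0$ when all its arguments have norm at most $\frac12$. The next lemma is proved in the Appendix.

\begin{lemma}\label{l-ext}
Consider such a family, and let $0<\ve\le\frac14$ and $\rho(\theta)\ge1$. Suppose that along every solution with $\|u\|\le\ve$, the term $g$ vanishes for $t>\ln(1+\|\xi\|/\ve)+\rho(\theta)$. Then \eqref{e-exp} holds with $M$ depending only on $\ve$.
\end{lemma}

\subsubsection{The family \eqref{e-ex1}}

The constant functions $z_k=p_{k\bmod2}$, with $w=0$, solve the cascade of every depth. So the cascade criterion fails for every gain. By Lemma~\ref{l-crit}, the family is not \dsios\ once we know that it is \ubibs. It therefore suffices to prove \eqref{e-exp}.

At most one term of the sum in \eqref{e-ex1} is nonzero at any time, so $|g|\le1$. Let $\|u\|\le\ve$, $\eta=\Delta/10$, and $t_0=3+\ln(1+\|\xi\|/\ve)$. For $t\ge t_0$ we have $|x|\le2$ and $|\dot x|\le4$. Say that a time $t$ has \emph{color} $a$ if $|x(t)-p_a|<\ve$.

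\medskip\noindent{\it Step 1. If $t\ge t_0$ has color $a$, then every interval $I\subset[t-3,t]$ of length $\eta$ contains a point $s$ such that $s-\theta_j$ has color $a+e_j$ for all $j$.}

Otherwise the term with index $a$ vanishes on $I$. Then $\langle g,p_a\rangle\le1-\Delta^2/2$ on $I$, while $\langle g,p_a\rangle\le1$ everywhere. Variation of constants gives
\[
1-\ve<\langle x(t),p_a\rangle\le2\ve+1-e^{-3}\eta\Delta^2/2.
\]
This is impossible, since $e^{-3}\eta\Delta^2/2>\Delta^3/500>3\ve$.

\medskip\noindent{\it Step 2. Let $t^*$ have color $a$, let $\lambda\in[1,2]$, and put $s_\lambda(k)=t^*-k\cdot\theta-\lambda|k|_1$ for $k\in\N^d$. If $s_\lambda(k)\ge t_0$, then $[s_\lambda(k),s_\lambda(k)+\eta]$ contains a time of color $a+k$.}

This is clear for $k=0$. If $t\ge t_0$ is such a time for $k$, then
\[
I=[s_\lambda(k)-\lambda,\ s_\lambda(k)-\lambda+\eta]\subset[t-3,t].
\]
Since $I-\theta_j$ is the interval belonging to $k+e_j$, Step 1 completes the induction.

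\medskip\noindent{\it Step 3. Late times have no color.}

We use Dirichlet's pigeonhole argument. Put $\tilde\theta_j=\theta_j+\frac32$, $\Theta=\tM+\frac32$, and $N=\lceil(2\Theta)^{1/d}\rceil$. The $(N+1)^d$ numbers $k\cdot\tilde\theta$ with $k\in\{0,\dots,N\}^d$ lie in $[0,dN\Theta]$. Two of them differ by at most $dN\Theta/N^d\le dN/2$. Thus there is $q\in\Z^d$ with
\[
0<|q|_\infty\le N,\qquad|q\cdot\tilde\theta|\le dN/2.
\]
After dividing by the greatest common divisor of its entries, we may assume that $q\not\equiv0\pmod2$. Let
\[
k=(N,\dots,N),\qquad k'=k+q\in\N^d,\qquad\lambda=\frac32+\frac{q\cdot\tilde\theta}{dN}\in[1,2].
\]
Then $s_\lambda(k)=s_{3/2}(k')=t^*-k'\cdot\tilde\theta\ge t^*-2dN\Theta$.

Suppose that some $t^*\ge t_0+2dN\Theta$ has a color $a$. By Step 2, one interval of length $\eta$ in $[t_0,\infty)$ contains times of the two different colors $a+k$ and $a+k'$. Hence $\Delta-2\ve\le4\eta$, which is false.

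It follows that $g$ vanishes for $t\ge t_0+2dN\Theta+\tM$. Since $3+2dN\Theta+\tM\le C(1+\tM)^{1+1/d}$, Lemma~\ref{l-ext} gives \eqref{e-exp}.

\subsubsection{The family \eqref{e-ex2}}

{\it The upper bound.} Let $\|u\|\le\ve$ and $t_0=\theta+\ln(1+\|\xi\|/\ve)$. For $t\ge t_0-\theta$ we have $|x|\le3$ and $|\dot x|\le6$. Call $t\ge t_0$ \emph{active} if $(x(t),x(t-\theta))\in V_2$. The active times form a closed set, and $g=0$ at all other times $t\ge t_0$.

Suppose that $t_0\le t'<t''$, that $t''$ is active, and that $(t',t'')$ contains no active time. Then
\[
1-\ve\le|x_1(t'')|\le e^{-(t''-t')}|x_1(t')|+\ve.
\]
This gives $t''-t'<2$. If $t'$ is also active, it gives $t''-t'\le\ln\frac{1+\ve}{1-2\ve}$.

Now let $t^*\ge t_0+2$ be active, and put $J=[t_0+2,t^*]$. Every point of $J$ is within $O(\ve)$ of an active time. So $(x(t),x(t-\theta))$ is within $O(\ve)$ of $V_2$ for $t\in J$, with absolute constants. We fix $\ve$ so small that this implies
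\[
|x_i|\ge\tfrac12,\qquad|\varphi_i|\le\tfrac14,\qquad|\Gamma|\le\tfrac74\qquad\text{on }J.
\]
Choose continuous arguments $a(t),b(t)$ of $x_1(t),x_2(t)$ on $J$. Then $|\dot a|\le12$. By continuity there are fixed integers $m_1,m_2$ such that, whenever $t,t-\theta\in J$,
\begin{equation}\label{e-lift}
\begin{aligned}
a(t-\theta)&=3a(t)+2m_1\pi+\varphi_1(t),\\
b(t-\theta)&=b(t)+(2m_2+1)\pi+\varphi_2(t).
\end{aligned}
\end{equation}
Let $J_k=[t^*-(k+2)\theta,\ t^*-k\theta]$. For those $k\in\N$ with $J_k\subset J$, let $D_k=\max_{J_k}a-\min_{J_k}a$.

By \eqref{e-lift}, $b$ changes by more than $\pi$ on $J_0$. Hence $\cos2b$ takes both values $1$ and $-1$ there. At these times the bound on $\Gamma$ forces $\cos a\ge\frac14$ and $\cos a\le-\frac14$, respectively. So $D_0\ge\frac12$. The first identity in \eqref{e-lift} gives $D_{k+1}\ge3D_k-\frac12$, and therefore $D_k\ge(3^k+1)/4$. On the other hand, $D_k\le24\theta$.

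Thus $J_k\subset J$ implies $3^k\le96\theta$. It follows that
\[
t^*\le t_0+2+\bigl(3+\log_3(1+96\theta)\bigr)\theta,
\]
and Lemma~\ref{l-ext} gives \eqref{e-exp}.

\medskip\noindent{\it The family is not} \dsios. It suffices to find, for each $N\ge1$ and all large $\theta$, a solution with $u=0$ and $|x_1|=|x_2|=1$ on $[-\theta,N\theta]$.

Let $\sigma$ be a smooth function of period $1$ with $\sigma(s)=0$ when $\cos2\pi s\ge\frac1{16}$, and $\sigma(s)=1$ when $\cos2\pi s\le-\frac1{16}$. Put
\[
\bar a(s)=3^{N-k}\pi\sigma(s)\qquad\text{for }s\in[k-1,k],\ 0\le k\le N.
\]
This function is smooth on $[-1,N]$, because $\sigma$ vanishes near the integers. For $s\in[0,N]$ it satisfies
\begin{equation}\label{e-abar}
\bar a(s-1)=3\bar a(s),\qquad|\cos\bar a(s)-2\cos2\pi s|\le\tfrac98.
\end{equation}
For the inequality, note that $\cos\bar a=1$ where $\sigma=0$, that $\cos\bar a=-1$ where $\sigma=1$, and consider the three ranges of $\cos2\pi s$.

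Let $a$ solve $\dot a(t)=-a(t)+a(t-\theta)/3$ with $a(t)=\bar a(t/\theta)$ on $[-\theta,0]$. The difference $r(t)=a(t)-\bar a(t/\theta)$ has zero initial data and solves
\[
\dot r(t)=-r(t)+r(t-\theta)/3-\bar a'(t/\theta)/\theta.
\]
Hence $|r|\le\frac32\|\bar a'\|/\theta$ on $[-\theta,N\theta]$. Let $b(t)=\pi t/(1+\theta)$, so that $\dot b(t)=b(t-\theta)+\pi-b(t)$.

Put $x=(e^{\mathrm ia},e^{\mathrm ib})$. With $N$ fixed and $\theta\to\infty$, we have on $[0,N\theta]$, by \eqref{e-abar},
\[
\varphi_1=a(t-\theta)-3a(t)=O(1/\theta),\quad\varphi_2=\frac{\pi}{1+\theta},\quad|\Gamma|\le\tfrac98+O(1/\theta).
\]
For large $\theta$ the pair $(x(t),x(t-\theta))$ thus stays in $V_1$, where $\chi=1$. Since $\dot a=\varphi_1/3$ and $\dot b=\varphi_2$, the function $x$ solves \eqref{e-ex2} with $u=0$. \qed

\section{Conclusion}\label{s-con}

We have compared two notions of delay-independent output stability for systems with constant discrete delays and delay-independent state bounds. They coincide below the time scale $\tM^{1+1/d}$ when the plant has exponentially fading memory, and below $\theta\ln\theta$ when there is one delay and the input is additive. At these thresholds they differ. For plants with fading memory, the faster notion is exactly the one detected by the Razumikhin method on finite cascades.

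The results do not characterize the mere stability of \eqref{e-sys} for every delay. Example~\ref{ex-1} is exponentially stable for all delays, with a common overshoot and a common linear gain, and it fails the cascade criterion. We have also not determined whether any gap remains for two or more delays without fading memory. The cutting and pasting in the proof of Theorem~\ref{t-log} relies on there being only one delay.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{p-kl}}

Fix $\delta\in\ki$. Let $\omega(r,s)$ be the supremum of $\max\{0,|y(t)|-(\gamma+\delta)(\|u\|)\}$ over all $\theta$, all $u$, all $\|\xi\|\le r$, and all $t\ge s(1+\tM)$. This function is nondecreasing in $r$ and nonincreasing in $s$. By \eqref{e-dl}, $\omega(r,s)\le\beta(r,0)$, and only inputs with $\delta(\|u\|)\le\beta(r,0)$ contribute to the supremum. Hence \eqref{e-att} gives $\omega(r,s)\to0$ as $s\to\infty$. The function
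\[
\hat\beta(r,s)=re^{-s}+\int_1^2\!\!\int_{s-1}^{s}\omega\bigl(ra,\max\{b,0\}\bigr)\,db\,da
\]
is then of class $\kl$ and dominates $\omega$. This is the \dsios\ estimate. \qed

\subsection{Proof of Lemma \ref{l-ext}}

Every solution of \eqref{e-g} satisfies $|x(t)|\le e^{-t}\|\xi\|+\|u\|+2$. If $\|u\|>\ve$, the last term is at most $2\|u\|/\ve$, and \eqref{e-exp} follows.

If $\|u\|\le\ve$ and $\|\xi\|\le\frac14$, the solution of $\dot x=-x+u$ stays in the ball of radius $\frac12$. It is therefore the solution of \eqref{e-g}, and $|x(t)|\le e^{-t}\|\xi\|+\|u\|$.

Finally, let $\|u\|\le\ve$ and $\|\xi\|>\frac14$, and put $t_1=\ln(1+\|\xi\|/\ve)+\rho(\theta)$. Since $\rho(\theta)\ge1$, the contribution of $g$ to $|x(t)|$ is at most
\[
2\min\{1,e^{t_1-t}\}\le2e^{(t_1-t)/\rho(\theta)}\le2e\,(4+1/\ve)\,\|\xi\|\,e^{-t/\rho(\theta)}.
\]
This proves \eqref{e-exp} in all cases. \qed

\begin{thebibliography}{99}\footnotesize
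\bibitem{AGLM} F.~T. Arecchi, G.~Giacomelli, A.~Lapucci, and R.~Meucci, Two-dimensional representation of a delayed dynamical system, \emph{Phys. Rev. A}, 45 (1992), R4225--R4228.
\bibitem{BCSF} G.~Bainier, A.~Chaillet, R.~Sepulchre, and A.~Franci, State-space fading memory, arXiv:2603.23814, 2026.
\bibitem{Bl} P.-A. Bliman, Lyapunov equation for the stability of linear delay systems of retarded and neutral type, \emph{IEEE Trans. Automat. Control}, 47 (2002), 327--335.
\bibitem{BC} S.~Boyd and L.~O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, \emph{IEEE Trans. Circuits Systems}, 32 (1985), 1150--1161.
\bibitem{CKPW} A.~Chaillet, I.~Karafyllis, P.~Pepe, and Y.~Wang, The ISS framework for time-delay systems: a survey, \emph{Math. Control Signals Systems}, 35 (2023), 237--306.
\bibitem{CL} J.~Chen and H.~A. Latchman, Frequency sweeping tests for stability independent of delay, \emph{IEEE Trans. Automat. Control}, 40 (1995), 1640--1645.
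\bibitem{KLW} H.~Gallolu Kankanamalage, Y.~Lin, and Y.~Wang, Remarks on different notions on output stability for nonlinear delay systems, arXiv preprint, August 2022.
\bibitem{HIT} J.~K. Hale, E.~F. Infante, and F.-S.~P. Tsen, Stability in linear delay equations, \emph{J. Math. Anal. Appl.}, 105 (1985), 533--555.
\bibitem{Ha} J.~Hartmanis, Computational complexity of one-tape Turing machine computations, \emph{J. ACM}, 15 (1968), 325--339.
\bibitem{He} F.~C. Hennie, One-tape, off-line Turing machine computations, \emph{Information and Control}, 8 (1965), 553--578.
\bibitem{IS} A.~F. Ivanov and A.~N. Sharkovsky, Oscillations in singularly perturbed delay equations, \emph{Dynamics Reported (N.S.)}, 1 (1992), 164--224.
\bibitem{Kn} S.~Knabe, Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets, \emph{J. Statist. Phys.}, 52 (1988), 627--638.
\bibitem{LW} Q.~Leishman and B.~Webb, Delay-independent stability of nonlinear delay differential equations via isospectral reduction, arXiv:2508.16469, 2025.
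\bibitem{SZ} J.~S. Shamma and R.~Zhao, Fading-memory feedback systems and robust stability, \emph{Automatica}, 29 (1993), 191--200.
\bibitem{SW} E.~D. Sontag and Y.~Wang, Notions of input to output stability, \emph{Systems Control Lett.}, 38 (1999), 235--248.
\bibitem{Te} A.~R. Teel, Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem, \emph{IEEE Trans. Automat. Control}, 43 (1998), 960--964.
\bibitem{TWJ} S.~Tiwari, Y.~Wang, and Z.-P. Jiang, A nonlinear small-gain theorem for large-scale time delay systems, arXiv:0911.1141, 2009.
\bibitem{Tr} B.~A. Trakhtenbrot, Turing computations with logarithmic delay (in Russian), \emph{Algebra i Logika}, 3 (1964), 33--48.
\bibitem{YWPT} S.~Yanchuk, M.~Wolfrum, T.~Pereira, and D.~Turaev, Absolute stability and absolute hyperbolicity in systems with discrete time-delays, arXiv:2103.11670, 2021.
\end{thebibliography}

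\end{document}
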